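# The Optimal Trade-off Between Interventions and Samples in PAC Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parulekar, Shanmugam and Shakkottai certify approximately invariant representations of a linear structural equation model with $n$ features. They use $O(n^4)$ random interventions and $\tilde O(n^3L^2/\epsilon^2)$ samples from each, where $L$ can be of order $n$. We determine how far these two numbers can be lowered together. Suppose every $\epsilon$-invariant representation must be accepted, and every accepted one must be $\lambda\epsilon$-invariant on a new intervention with probability $1-\delta'$. Let $q=2\min\{j:\delta'T_j(\lambda)^2>1\}$, where $T_j$ is the Chebyshev polynomial, and fix $\delta'$ away from the jumps of $q$. For $\epsilon\le n^{-1/2}$ and $N\ge q$ samples per intervention, the optimal number of interventions is
$$\Theta\Big(n\big(1+\tfrac{n}{\epsilon^2N}\big)^q\Big).$$
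For $N<q$, no number suffices. For every $\epsilon\le1$, the optimal total number of samples is $\Theta(n^2/\epsilon^2+n^{5/2}/\epsilon)$.

## 1 Introduction

A predictor that works in the hospitals where it was trained may rely on correlations that are absent from the next one. One safeguard is to check that its representation is *invariant*, meaning that the same head is nearly optimal in every training environment [ABGL]. Whoever collects data for this check must decide how many hospitals to visit and how many records to take from each.

Parulekar, Shanmugam and Shakkottai [PSS] give a sufficient choice for linear structural equation models (SEMs) under random interventions, with no faithfulness assumption. For general interventions, their final theorem uses
$$m=O\Big(\frac{n^4+\log(1/\delta)}{\delta'}\Big)\ \text{ environments},\qquad N=\frac{4nL^2}{\epsilon^2}\Big(\log\frac{2nm}{\delta}+n^2\log\big(1+\tfrac{8n^{3/2}}{\epsilon}\big)\Big)\ \text{ samples in each}.$$
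Here $L$ bounds the coordinates of a one-sample gradient, and can be of order $n$ under their scaling. Restricting their covering argument to diagonal matrices saves one factor of $n$, which leaves $N=\tilde O(n^4/\epsilon^2)$.

That argument settles the status of every representation in every training environment. The conclusion, however, concerns only the *distribution* of environments, so many small datasets might replace a few large ones.

*For which pairs $(m,N)$ can approximate invariance be certified, by any method?*

### 1.1 Contributions

Put $V=n/\epsilon^2+n^{3/2}/\epsilon$.

First, certifying all representations in a single environment takes $\Theta(nV)$ samples (Theorem 4.1). With random environments, the same total can be spread over $O(n)$ datasets of size $O(V)$.

Second, we find the price of smaller datasets (Theorem 4.2). For $\epsilon\le n^{-1/2}$, the optimal number of environments is $\Theta(n(1+V/N)^q)$, with an explicit even integer $q$. For example, suppose the tolerance may double and 95% of new environments must be covered. Then $q=4$, so below $V$ the number of environments scales as $N^{-4}$. Four samples per environment suffice and three never do. The lower bound on this rate uses only soft interventions on a graph of in-degree two. For larger $\epsilon$, our two bounds differ by a factor $O(n^{1/4})$.

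Third, as $\delta'\to0$, polynomially many environments in $1/\delta'$ require $N=\Omega(V\log(1/\delta'))$. At this sample size, $\tilde O(n/\delta')$ environments suffice (Theorem 4.3).

### 1.2 Related Work

**Finite Samples and Invariance:** The closest work is [PSS], which proves no lower bounds on $m$ or $N$ for its PAC guarantee. Its estimator follows [AWD+], and the split-sample estimate of a squared gradient goes back to [ABGL]. More recently, [ZLH+] obtain minimax rates for an invariant subspace in terms of the total sample size, under conditioning and diversity assumptions. Lower bounds on the number of *target* samples for causal domain adaptation appear in [KJB+]. We know of no earlier lower bound on the joint requirement $(m,N)$ for certifying invariance.

**Counting Domains:** Dwork, Hu and Shao [DHS] characterize the number of domains needed for domain generalization. Zheng [Zh] derives sufficient conditions, for average risk, in which the samples per domain fall inversely with the number of domains, down to a floor. Our guarantee concerns a tail probability over environments, and the exchange rate is provably steeper.

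**Populations of Parameters:** Our tools come from this literature. That $N$ coin tosses reveal exactly $N$ moments of a random bias underlies [TKV]. The closest scalar result is [BVJ], which estimates the fraction of effects above a threshold and finds a fourth-power rate in a two-spike Gaussian model. Pairing unbiased polynomial estimators with moment-matched priors is due to [LNS]; see [WY] for Chebyshev extremal priors and [KMWB] for tolerant testing. It is also known that the first unmatched moment sets the rate at high noise [BNR]. We further use the VC analysis of median-of-means [De] and a variant of Assouad's lemma [Ts]. Our additions are the noise level $V$ of the invariance criterion, SEMs that attain it in many independent directions, and the resulting matching bounds.

## 2 Model

### 2.1 Structural Equation Model

There are features $X=(X_1,\dots,X_n)$ and a target $Y$ on an unknown directed acyclic graph. Each variable is a linear function of its parents plus independent noise. The noise may be zero, as in Example 3.3 of [PSS]. Following the scaling in their Section 4, all variables lie in $[-1,1]$.

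### 2.2 Interventions

An intervention $\theta$ alters the equations of some features and leaves the equation of $Y$ alone. A *soft* intervention alters only edge weights. A general intervention may also alter noise distributions. Each intervention defines an *environment*, with expectation $\mathbb E_\theta$.

**Sampling Model:** An instance is an SEM together with a distribution $\mathcal D$ over interventions. We draw $\theta_1,\dots,\theta_m$ independently from $\mathcal D$, and then $N$ independent samples from each environment. The learner sees the $m$ datasets but not the parameters of the interventions.

## 3 Certifying Invariant Representations

As in [PSS], a representation is a matrix $\Phi=\mathrm{diag}(w)$ with $w\in[-1,1]^n$. The head is the all-ones vector, for which the causal coefficients give an invariant representation. Write
$$r_w=w^\top X-Y,\qquad G(w)=r_w\,(w_1X_1,\dots,w_nX_n),\qquad g_\theta(w)=\mathbb E_\theta\,G(w).$$
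Thus $g_\theta(w)$ is half the gradient of the squared loss with respect to the head. The set of $\epsilon$-invariant representations is $\mathcal I^\epsilon(\theta)=\{w:\|g_\theta(w)\|_2\le\epsilon\}$. Throughout, $0<\epsilon\le1$, $\lambda>1$ and $0<\delta'<1$.

**Definition 3.1.** Call $w$ *good* if $w\in\mathcal I^\epsilon(\theta)$ for $\mathcal D$-almost every $\theta$. Call it *bad* if $\mathbb P_{\theta\sim\mathcal D}(w\notin\mathcal I^{\lambda\epsilon}(\theta))>\delta'$. A *certifier* maps the data to a set $\hat{\mathcal I}$. It *succeeds* if $\hat{\mathcal I}$ contains every good $w$ and no bad $w$. Let $m^*(N)$ be the least $m$ for which some certifier succeeds with probability at least $2/3$ on every instance.

**Remark 3.2.** This definition differs from the wording of [PSS] in two ways.

- Their theorem does not ask that good representations be accepted. Without this requirement the empty set would do, and the concentration bounds behind their estimator provide it for a constant $\lambda$.
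- Their statements place the quantifier over $w$ inside the probability over $\theta$. The PAC lemma they invoke gives the per-representation form used here. This form is weaker, so our lower bounds apply to both readings. Our upper bounds concern Definition 3.1.

### 3.1 The Exponent

**Example 3.3.** Let $X_1=X_2=1$, let $X_3\in\{\pm1\}$ have mean $\epsilon t/\sqrt2$, and let $Y=X_3$, with $\epsilon\le1/3$. The intervention chooses $t$. For $w=(1,-1,0)$ we have $\|g_\theta(w)\|=\epsilon|t|$.

If $t$ is a uniform sign, then $w$ is good. If instead $t=\pm3$ with probability $1/18$ each and $t=0$ otherwise, then $w$ is bad for $\lambda=2$ and $\delta'=0.1$. These two laws of $t$ share three moments, so datasets of size three have the same distribution under both.

The best example of this kind comes from the Chebyshev polynomials, defined by $T_j(\cos x)=\cos jx$. Set
$$q=2\min\{j\ge1:\ \delta'\,T_j(\lambda)^2>1\}.$$
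Call $\delta'$ *critical* if it equals $T_j(\lambda)^{-2}$ for some $j$. For $\lambda=2$, the first values of $q$ are as follows.

| $\delta'$ | $(\frac14,1)$ | $(\frac1{49},\frac14)$ | $(\frac1{676},\frac1{49})$ | $(\frac1{9409},\frac1{676})$ |
|---|---|---|---|---|
| $q$ | 2 | 4 | 6 | 8 |

### 3.2 The Noise Level

A single gradient $G(w)$ can have squared norm of order $n^3$. Its second moment, however, is controlled by the very quantity being tested. Define
$$R=1+\epsilon\sqrt n,\qquad V=\frac{nR}{\epsilon^2}=\frac n{\epsilon^2}+\frac{n^{3/2}}\epsilon .$$

**Lemma 3.4.** If $\|g_\theta(w)\|=\epsilon x$, then $\mathbb E_\theta\|G(w)\|^2\le2\epsilon^2V(1+x)$.

*Proof.* The coordinates of $g_\theta(w)$ sum to $\mathbb E_\theta[(r_w+Y)r_w]\ge\frac12\mathbb E_\theta r_w^2-\frac12$. By Cauchy–Schwarz, $\mathbb E_\theta r_w^2\le1+2\sqrt n\,\epsilon x$. Now use $\|G(w)\|^2\le nr_w^2$. ∎

The range $\epsilon\le n^{-1/2}$ is therefore one in which $\epsilon$-invariance forces bounded prediction error.

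## 4 Finite Samples

We begin with one environment, the setting of Lemma 4.2 of [PSS]. Full proofs are in Appendices B and C.

**Theorem 4.1.** There are $c,C,n_0>0$, depending only on $\lambda$, such that the following holds for $n\ge n_0$. To output, with probability $2/3$, a set satisfying
$$\mathcal I^\epsilon(\theta)\subseteq\hat{\mathcal I}\subseteq\mathcal I^{\lambda\epsilon}(\theta),$$
$CnV$ samples from $\theta$ are sufficient and $cnV$ are necessary.

The next theorem is the main result.

**Theorem 4.2.** Fix $\lambda$ and a non-critical $\delta'$. There are $c,C,n_0>0$, depending only on these, such that the following hold for $n\ge n_0$.

(a) If $N<q$, then $m^*(N)=\infty$.

(b) If $N\ge q$, then
$$\frac{c\,n}{\sqrt R}\Big(1+\frac VN\Big)^q\ \le\ m^*(N)\ \le\ C\,n\Big(1+\frac VN\Big)^q .$$

(c) For every $N$, $m^*(N)\ge cn(1+V/N)$.

The lower bounds in (b) and (c) hold even for soft interventions, centered noise and in-degree two. The upper bound holds for critical $\delta'$ as well. It holds with success probability $1-\delta$ if the leading $n$ is replaced by $n+\log(1/\delta)$.

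For $\epsilon\le n^{-1/2}$ we have $R\le2$, so (b) is tight for all $N$. For every $\epsilon\le1$, the least total $mN$ is $\Theta(nV)$, and $O(n)$ environments suffice exactly when $N=\Omega(V)$.

*Proof Sketch.* The quantity $T_{q/2}(\|g_\theta(w)\|/\epsilon)^2$ has an unbiased estimator from $q$ samples. Its mean over $\theta$ is at most $1$ for good $w$ and bounded above $1$ for bad $w$. Lemma 3.4 controls the variance.

For the lower bound, each intervention activates one of about $n/\sqrt R$ blocks of features. In each block, a representation cancels one of two sources of error. One choice is harmless and the other is not, but the laws of the resulting gradients share $q-1$ moments. A certifier must learn something about a constant fraction of these choices. ∎

The constants above depend on $\delta'$. The last theorem makes this dependence explicit.

**Theorem 4.3.** Let $\delta'\le1/2$ and $\ell=\log(8/\delta')$. There are $c,C,n_0>0$, depending only on $\lambda$, such that the following hold for $n\ge n_0$.

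(a) If $N\ge CV\ell$, then $C(n\ell\log\ell+\log(1/\delta))/\delta'$ environments suffice for success with probability $1-\delta$.

(b) If $N\le cV\ell$, then $m^*(N)\ge cnR^{-1/2}(cV\ell/N)^{c\ell}$.

**Comparison to the Earlier Guarantee:** Fix a non-critical $\delta'$ and let $\epsilon\le n^{-1/2}$. With the budget of $\Theta(n^4)$ environments used in [PSS], the optimal dataset size is $\Theta(n^{1-3/q}/\epsilon^2)$. The lower bound $mN\ge cnV$ needs no variation between environments. It therefore also applies when interventions are confined to a few nodes, where their $m$ does not depend on $n$.

**The Cost of Tolerance:** Suppose only *exactly* invariant representations must be accepted, and $\epsilon\le n^{-1/2}$. Then Theorem 4.2(b) holds with exponent $2$ for every fixed $\delta'$. For the upper bound, use tolerance $\epsilon\sqrt{\delta'}/2$ and slack $2/\sqrt{\delta'}$. For the lower bound, take $j=s=1$ in Appendix C.2, where the good representation then has zero gradient. Higher exponents are thus the price of accepting approximate invariance.

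**What Remains Open:** We do not close the factor $\sqrt R$ in Theorem 4.2(b) when $\epsilon\gg n^{-1/2}$ and $N\ll V$. Theorems 4.2(a) and 4.3(b) use interventions on noise distributions, and we do not claim them for soft interventions. The hard instances have collinear features, so conditioning assumptions may allow better rates.

## Appendix A: Notation and Auxiliary Results

Constants $c,C$, and those implicit in $\asymp$, may change from line to line. They depend only on the parameters allowed in the theorem being proved. Hamming distance is $d(\cdot,\cdot)$. The squared Hellinger distance $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$ is subadditive over products, and $\mathrm{TV}^2\le H^2\le\|p-p'\|_1\le2$.

**Lemma A.1** ([GJ]). Let $\chi_w(z)\in\{0,1\}$ be a fixed Boolean function of the signs of $k$ polynomials in $w\in\mathbb R^n$. Suppose they have degree at most $\Delta$ and coefficients determined by $z$. Then $\{\chi_w\}$ has VC dimension $O(n\log(2k\Delta))$.

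**Lemma A.2** ([LLS], in the form of [HS]). Let a class of $\{0,1\}$-valued functions have VC dimension $D$, and let $0<\pi\le1/2$. Take $O((D\log(1/\pi)+\log(1/\delta))/\pi)$ independent points. With probability $1-\delta$, every $\chi$ in the class has empirical mean within $\frac14\max\{\mathbb E\chi,\pi\}$ of $\mathbb E\chi$.

**Lemma A.3.** Let $j\ge1$, $\Lambda>\lambda$ and $\rho=(1+\lambda/\Lambda)/2$. There are probability measures $\mu$ on $[-\rho,\rho]$ and $\nu$ on $[-\Lambda,\Lambda]$ that agree on polynomials of degree less than $2j$ and satisfy
$$\nu(|t|>\lambda)=T_{j-1}(\Lambda)^{-2}.$$
Their supports are disjoint and contain $2j+1$ points in total.

*Proof.* Note that $\rho<1$ and $\rho\Lambda>\lambda$. For $j=1$, let $\mu$ be the point mass at $0$ and let $\nu$ be uniform on $\{\pm\rho\Lambda\}$.

For $j\ge2$, take the decreasing nodes
$$z_0=\Lambda,\qquad z_l=\cos\frac{(l-1)\pi}{2j-2}\quad(1\le l\le2j-1),\qquad z_{2j}=-\Lambda .$$
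The weight $c_l=\prod_{k\ne l}(z_l-z_k)^{-1}$ has sign $(-1)^l$. By Lagrange interpolation, $\sum_lc_lp(z_l)=0$ whenever $\deg p<2j$. Normalize $|c_l|$ over odd $l$ to get $\mu_0$, and over even $l$ to get $\nu_0$. The two normalizers are equal (take $p=1$), so $\mu_0$ and $\nu_0$ agree on all such $p$.

The polynomial $T_{j-1}^2$ equals $1$ at the odd nodes and $0$ at the even nodes other than $\pm\Lambda$. Integrating it gives $1=\nu_0(\{\pm\Lambda\})\,T_{j-1}(\Lambda)^2$. Finally, multiply all nodes by $\rho$. ∎

**Lemma A.4.** Let $\gamma\in(0,1]$. Consider instances indexed by $u\in\{\pm1\}^B$ and representations $w_v$ indexed by $v\in\{\pm1\}^B$. Assume the following.

1. In instance $u$, $w_u$ is good, and $w_v$ is bad whenever $d(u,v)>(1-\gamma)B$.
2. The data are a fixed function of a transcript $\mathsf T$ whose law $\mathbb P_u$ has a density of the form $\prod_i\psi_i(u_i,\mathsf T)$.

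If a certifier succeeds with probability $2/3$ on each instance, then $H^2(\mathbb P_u,\mathbb P_{u'})\ge\gamma^2/9$ for some $u,u'$ with $d(u,u')=1$.

*Proof.* Draw $u$ uniformly. Let $A=\{v:w_v\in\hat{\mathcal I}\}$ and $F(v)=\min\{d(v,A),\gamma B\}$. On success, $F(u)=0$ and $F(-u)=\gamma B$. In all cases $0\le F\le\gamma B$. Hence
$$\mathbb E[F(-u)-F(u)]\ge\gamma B/3 .$$

Condition on $\mathsf T$ and on the certifier's randomness. Then $F$ is a fixed 1-Lipschitz function, and $u$ has independent coordinates by assumption 2. The conditional laws of $u$ and $-u$ can be coupled so that coordinate $i$ differs with probability $|\mathbb E[u_i\mid\mathsf T]|$. Therefore $\mathbb E\,|\mathbb E[u_i\mid\mathsf T]|\ge\gamma/3$ for some $i$.

The left side is the total variation distance between the laws of $\mathsf T$ given $u_i=1$ and given $u_i=-1$. By convexity, it is at most the largest such distance between neighbors. ∎

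## Appendix B: Upper Bounds

### B.1 Theorem 4.2(b)

Let $j=q/2$ and $\Gamma(x)=T_j(x)^2=\sum_{k=0}^ja_kx^{2k}$. This polynomial is nonnegative, is at most $1$ on $[0,1]$, and increases on $[1,\infty)$. Also $(1+x)^q\le C(1+\Gamma(x))$ for $x\ge0$. Fix $w$.

*Step 1: one dataset.* Form $q$ disjoint groups of $\lfloor N/q\rfloor\ge N/(2q)$ samples. Let $\bar G_1,\dots,\bar G_q$ be the group means of $G(w)/\epsilon$, and set
$$\Pi_k=\prod_{l=1}^k\langle\bar G_{2l-1},\bar G_{2l}\rangle,\qquad U=\sum_{k=0}^ja_k\Pi_k .$$
Write $x=\|g_\theta(w)\|/\epsilon$ and $\sigma=4qV/N$. By independence, $\mathbb E_\theta\Pi_k=x^{2k}$, so $\mathbb E_\theta U=\Gamma(x)$.

Lemma 3.4 gives $\mathbb E_\theta\|\bar G_l\|^2\le x^2+\sigma(1+x)$. By Cauchy–Schwarz and independence,
$$\mathrm{Var}_\theta\,\Pi_k\le\big(x^2+\sigma(1+x)\big)^{2k}-x^{4k}.$$
Expanding the binomial yields
$$\mathrm{Var}_\theta\,U\le C\sum_{i=1}^q\sigma^i(1+x)^{2q-i}.\tag{1}$$

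*Step 2: a batch of $K$ datasets.* Let $x_1,\dots,x_K$ be their values of $x$. Let $\bar U$ and $\bar\Gamma$ be the batch averages of $U$ and $\Gamma(x_e)$. For $1\le i\le q$ we have $2-i/q\ge1$, so
$$\sum_e(1+x_e)^{2q-i}\le\Big(\sum_e(1+x_e)^q\Big)^{2-i/q}\le CK^{2-i/q}(1+\bar\Gamma)^2 .$$
Combined with (1), this gives
$$\mathrm{Var}(\bar U\mid\theta_1,\dots,\theta_K)\le C(1+\bar\Gamma)^2\sum_{i=1}^q\big(\sigma K^{-1/q}\big)^i .$$

Fix $\kappa\in(0,1/4)$ with $\delta'\Gamma(\lambda)\ge1+7\kappa$. Take $K=\lceil C_1(1+\sigma)^q\rceil$ with $C_1$ large. By Chebyshev's inequality, with probability at least $0.9$,
$$|\bar U-\bar\Gamma|\le\kappa(1+\bar\Gamma).\tag{2}$$

If $w$ is good, then $\bar\Gamma\le1$, and (2) gives $\bar U\le1+2\kappa$.

If $w$ is bad and $C_1$ is large, then with probability at least $0.9$ the fraction of indices with $x_e>\lambda$ is at least $\delta'(1+6\kappa)/(1+7\kappa)$. In that event $\bar\Gamma\ge1+6\kappa$, and (2) gives
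$$\bar U\ge(1-\kappa)(1+6\kappa)-\kappa>1+2\kappa .$$

So the vote $\chi_w=\mathbf 1\{\bar U\le1+2\kappa\}$ has mean at least $0.9$ for good $w$ and at most $0.2$ for bad $w$.

*Step 3: all representations.* Given a batch, $\bar U$ is a polynomial in $w$ of degree at most $2q$. By Lemma A.1, the votes have VC dimension $O(n\log q)$. Apply Lemma A.2 with $\pi=1/2$ to $C(n+\log(1/\delta))$ batches. With probability $1-\delta$, every empirical vote frequency is within $1/4$ of its mean. Accepting those $w$ that win a majority of the batches then succeeds. ∎

### B.2 Theorem 4.1

Treat $\mathcal D$ as the point mass at $\theta$ and take $\delta'=1/2$. The good representations are then $\mathcal I^\epsilon(\theta)$, and the bad ones are those outside $\mathcal I^{\lambda\epsilon}(\theta)$. Split the sample into $Cn$ datasets of size $q\lceil V\rceil$ and apply B.1. ∎

### B.3 Theorem 4.3(a)

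Split each dataset into $k=\lceil8\ell\rceil$ groups of at least $C_2V$ samples. A group *objects* to $w$ if its mean of $G(w)/\epsilon$ has norm above $(1+\lambda)/2$. Let $\chi_w=1$ if more than half of the groups object.

Let $x=\|g_\theta(w)\|/\epsilon$. If $x\le1$ or $x>\lambda$, then $|x-(1+\lambda)/2|\ge c(1+x)$. By Lemma 3.4 and Markov's inequality, a group then falls on the wrong side with probability at most $2/(c^2C_2)$. This is at most $1/4$ for large $C_2$. By Hoeffding's inequality, $\chi_w$ is wrong with probability at most $e^{-k/8}\le\delta'/8$.

Averaging over $\theta$, we get $\mathbb E\chi_w\le\delta'/8$ for good $w$ and $\mathbb E\chi_w\ge7\delta'/8$ for bad $w$. The VC dimension is $O(n\log\ell)$ by Lemma A.1. By Lemma A.2 with $\pi=\delta'$, the empirical means are at most $3\delta'/8$ and at least $5\delta'/8$ respectively, with probability $1-\delta$. Accept $w$ when its empirical mean is at most $\delta'/2$. ∎

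## Appendix C: Lower Bounds

Both constructions contain a root feature $Z$ with $Z^2=1$, and $a=2\lfloor n/8\rfloor$ copies of $Z$ called *amplifiers*. Every $w_v$ gives weight $+1$ to half of the amplifiers and $-1$ to the other half. They cancel in the prediction, while their part of the gradient has norm
$$\sqrt a\,\big|\mathbb E_\theta[Zr_{w_v}]\big|.\tag{3}$$
Unused features and unspecified weights are zero. Let $\varphi_k$ be the probability density proportional to $(1-4x^2)_+^{2k}$. It is even and supported on $[-\frac12,\frac12]$.

### C.1 One Environment: Theorem 4.1

Let $B=\lfloor n/4\rfloor$, and let $\sigma_0^2$ be the variance of $\varphi_2$. Set
$$\beta=\frac{\sigma_0}{\sqrt B},\qquad b=\frac{\max\{B^{-1/2},\ \epsilon^{1/2}B^{-1/4}\}}{2\sigma_0},\qquad\tau=\frac{2\lambda\epsilon}{\sqrt a\,bB}.$$
Then $\tau^{-2}\asymp nV$.

In instance $u$, the roots $Y$ and $Z$ are independent uniform signs. For $i\le B$ and $k=\pm1$, let
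$$X_{i,k}=\beta Y+\tau\mathbf 1\{k\ne u_i\}Z+\eta_{i,k},\qquad\eta_{i,k}\sim\varphi_2 .$$
The representation $w_v$ gives weight $b$ to each $X_{i,v_i}$. For large $n$, there are at most $n$ features, and all variables and weights lie in $[-1,1]$. The residual is
$$r_{w_v}=(bB\beta-1)Y+b\tau\,d(u,v)\,Z+b\sum_i\eta_{i,v_i}.$$

By (3), $\|g(w_v)\|\ge2\lambda\epsilon\,d(u,v)/B$. So $w_v$ is bad when $d(u,v)>B/2$.

For $v=u$, the amplifier coordinates vanish. Each of the $B$ remaining weighted coordinates equals $b(2b\sigma_0^2-\beta)$. Hence
$$\|g(w_u)\|=b\sigma_0\big(2b\sigma_0\sqrt B-1\big).$$
This is zero if the first term attains the maximum defining $b$. Otherwise it is at most $2b^2\sigma_0^2\sqrt B=\epsilon/2$. So $w_u$ is good.

For each sample, the transcript records $Y$, $Z$ and all the variables $Z(X_{i,k}-\beta Y)$. These are independent because $\varphi_2$ is even. The last ones have density $\varphi_2$ shifted by $\tau\mathbf 1\{k\ne u_i\}$, so the likelihood factorizes over $i$.

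Since $\sqrt{\varphi_2}$ is Lipschitz with compact support, a shift by $\tau$ has squared Hellinger distance at most $C\tau^2$. With $M$ samples, neighbors therefore satisfy $H^2\le CM\tau^2$. Lemma A.4 with $\gamma=1/2$ gives $M\ge cnV$. ∎

### C.2 Many Environments

Let $\mu$ be a probability measure on $[-\rho,\rho]$ and $\nu$ one on $[-\Lambda,\Lambda]$, where $\rho<1<\lambda<\Lambda$. Suppose they agree on polynomials of degree less than $2j$ and that $\alpha:=\nu(|t|>\lambda)>\delta'$. Put $\gamma=1-\delta'/\alpha$. Choose an integer $s$ and define $B,\tau$ by
$$1\le s\le s_*:=\max\Big\{1,\Big\lfloor\sqrt{(1-\rho)\epsilon\sqrt a}\Big\rfloor\Big\},\qquad B=\Big\lfloor\frac n{8s}\Big\rfloor,\qquad\tau=\frac{2\epsilon}{s\sqrt a}.$$
For $s=s_*$ we have $s^2\asymp R$, and hence
$$B\asymp n/\sqrt R,\qquad\tau^{-2}\asymp V.\tag{4}$$
In this subsection, the implied constants and the meaning of "large $n$" depend only on $\rho$ and $\Lambda$.

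**The SEM.** An intervention is a triple $\theta=(I,t_+,t_-)$ with $I\in\{1,\dots,B\}$ and $|t_\pm|\le\Lambda$. There are two *source* features $P_+,P_-$, which come in two versions.

- *Soft version.* $Z$ is a uniform sign, and $P_k=\tau t_kZ+\eta_k$ with $\eta_k\sim\varphi_{2j}$.
- *Coin version.* $Z=1$, and the $P_k\in\{\pm1\}$ are independent roots with means $\tau t_k$.

In both versions, $\mathbb E_\theta[ZP_k]=\tau t_k$ and $\mathbb E_\theta[P_+P_-]=\tau^2t_+t_-$. The target is $Y=(P_++P_-)/2$. Besides the amplifiers, there are two further kinds of feature.

- There are $a$ *duplicates*, each equal to $(P_++P_-)/2$.
- For each $i\le B$ and $k=\pm$, there are $s$ *switches of type $(i,k)$*, each equal to $\mathbf 1\{I=i\}P_k$.

For large $n$, the number of features is $3+2a+2sB\le n$. Also $\tau\Lambda\le1/2$, so all variables lie in $[-1,1]$. In-degrees are at most two. In the soft version, $\theta$ changes only edge weights.

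In instance $u$, the index $I$ is uniform. Given $I$, we draw $t_{u_I}\sim\mu$ and $t_{-u_I}\sim\nu$ independently.

**The representations.** Let $w_v$ give weight $-(s-1)/a$ to each duplicate. For every $i$, let it give weight $1/2$ to each switch of type $(i,-v_i)$. Then
$$r_{w_v}=-(s-1)Y+\tfrac s2P_{-v_I}-Y=-\tfrac s2P_{v_I}.$$
The gradient has three parts.

- By (3), the amplifiers contribute norm exactly $\sqrt a\,\frac s2\,\tau|t_{v_I}|=\epsilon|t_{v_I}|$.
- The duplicates contribute norm at most $s(s-1)/(2\sqrt a)\le(1-\rho)\epsilon/2$.
- The switches contribute norm at most $\frac14s^{3/2}\tau^2\Lambda^2\le\epsilon\Lambda^2/a$. This is at most $(1-\rho)\epsilon/2$ for large $n$.

Consequently,
$$\epsilon|t_{v_I}|\le\|g_\theta(w_v)\|\le\epsilon\big(|t_{v_I}|+1-\rho\big).$$
So $w_u$ is good. Moreover $\|g_\theta(w_v)\|>\lambda\epsilon$ with probability at least $\alpha\,d(u,v)/B$. Thus $w_v$ is bad when $d(u,v)>(1-\gamma)B$.

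**The information in the data.** For each environment, the transcript records $I$. For each sample, it records $Z$ and $W_\pm=ZP_\pm$. These determine the data, and $Z,W_+,W_-$ are independent given $\theta$.

Let $p_t$ be the joint density of $N$ samples of $W_k$ when $t_k=t$. Define
$$M_\mu=\int p_t\,d\mu(t),\qquad M_\nu=\int p_t\,d\nu(t),\qquad h=H^2(M_\mu,M_\nu).$$
Given $I$, the samples of $(W_{u_I},W_{-u_I})$ have law $M_\mu\otimes M_\nu$. Grouping environments by $I$ gives the factorization required in Lemma A.4.

Changing $u_i$ affects an environment only when $I=i$, which has probability $1/B$. Neighbors therefore satisfy $H^2\le2mh/B$. By Lemma A.4, any certifier that succeeds with probability $2/3$ has
$$m\,h\ \ge\ \gamma^2B/18.\tag{5}$$

### C.3 Soft Interventions: Theorem 4.2(b) and (c)

Let $j=q/2$. Since $\delta'$ is not critical, $\delta'T_{j-1}(\lambda)^2<1$. Fix $\Lambda>\lambda$ with $\delta'T_{j-1}(\Lambda)^2<1$. Lemma A.3 then gives $\mu,\nu$ with $\alpha>\delta'$.

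*Step 1: spreading $\nu$.* Let $\upsilon$ be uniform on $J=[-\Lambda,\Lambda]$. By Lagrange interpolation, some signed measure $\omega$ on the $q+1$ atoms agrees with $\upsilon$ on polynomials of degree at most $q$. Split it as $\omega_\mu+\omega_\nu$ according to the two supports.

For a small constant $\zeta>0$, the measures
$$\mu+\zeta\omega_\mu\qquad\text{and}\qquad\nu-\zeta\omega_\nu+\zeta\upsilon$$
have positive weight at every atom. They agree on polynomials of degree less than $q$, so they have equal mass. Normalize them and rename them $\mu,\nu$. If $\zeta$ is small enough, the hypotheses of C.2 still hold. In addition,
$$M_\nu\ge c\int_Jp_t\,dt.\tag{6}$$

*Step 2: derivatives of the likelihood.* Use the soft version and write $\varphi=\varphi_q$. Then $p_t(x)=\prod_{l=1}^N\varphi(x_l-\tau t)$.

The density $\varphi$ is $q$ times continuously differentiable, and $|\varphi^{(k)}(x)|\le C(1-4x^2)_+^{2q-k}$ for $k\le q$. So for $1\le k\le q$, the ratio $\varphi^{(k)}/\varphi$ has mean zero and second moment at most $C$ under $\varphi$. Also $\partial_t^qp_t=0$ wherever $p_t=0$. Elsewhere,
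$$\frac{\partial_t^qp_t}{p_t}=(-\tau)^q\sum_{(l_1,\dots,l_q)\in\{1,\dots,N\}^q}\ \prod_{l=1}^N\frac{\varphi^{(k_l)}}{\varphi}(x_l-\tau t),$$
where $k_l$ is the multiplicity of $l$ in the tuple.

Under $p_t$, two summands are orthogonal unless their tuples use the same set of indices. There are $N^q$ tuples, and each shares its set with at most $q^q$ tuples. Hence
$$\int\frac{(\partial_t^qp_t)^2}{p_t}\,dx\le C(N\tau^2)^q.\tag{7}$$

*Step 3: comparing the mixtures.* Expand $t\mapsto p_t(x)$ by Taylor's formula with integral remainder. The measure $\nu-\mu$ annihilates the polynomial part, of degree $q-1$. By Cauchy–Schwarz and (6),
$$(M_\nu-M_\mu)^2\le C\Big(\int_J|\partial_t^qp_t|\,dt\Big)^2\le CM_\nu\int_J\frac{(\partial_t^qp_t)^2}{p_t}\,dt .$$
Since $h\le\int(M_\nu-M_\mu)^2/(M_\nu+M_\mu)$, inequality (7) gives
$$h\le\min\{2,\ C(N\tau^2)^q\}.$$

With $s=s_*$, (4) and (5) now give $m\ge cnR^{-1/2}\max\{1,(V/N)^q\}$. This proves the lower bound in (b).

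With $s=1$ and $h\le2$, (5) gives $m\ge cn$. Applying C.1 with $\mathcal D$ a point mass gives $mN\ge cnV$. Together these prove (c). ∎

### C.4 General Interventions: Theorems 4.2(a) and 4.3(b)

Use the coin version with $s=s_*$ and the measures of Lemma A.3. On $\{\pm1\}^N$,
$$p_t(x)=2^{-N}\prod_{l=1}^N(1+\tau tx_l).$$

For Theorem 4.2(a), take $j$ and $\Lambda$ as in C.3. If $N<q$, then $p_t(x)$ has degree less than $q$ in $t$, so $h=0$. No finite $m$ satisfies (5).

For Theorem 4.3(b), take $\Lambda=2\lambda$, so that $\rho=3/4$. Let $j\ge1$ be the largest integer with $T_{j-1}(2\lambda)^2\le1/(2\delta')$. Then $\gamma\ge1/2$. Since $T_j(2\lambda)\le(4\lambda)^j$, we also have $j\ge c\ell$.

The $k$th moments of $\mu$ and $\nu$ agree for $k<2j$ and otherwise differ by at most $2\Lambda^k$. Cauchy–Schwarz and Parseval's identity on the cube give
$$h^2\le\|M_\nu-M_\mu\|_1^2\le4\sum_{k\ge2j}\binom Nk(\tau\Lambda)^{2k}\le4\sum_{k\ge2j}z^k,\qquad z=\frac{eN\tau^2\Lambda^2}{2j}.$$
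By (4), $z\le CN/(V\ell)$. If $N\le cV\ell$ with $c$ small, then $z\le1/2$, and so $h\le3z^j$. Inequality (5) yields
$$m\ge cBz^{-j}\ge cnR^{-1/2}(cV\ell/N)^{c\ell}.\qquad∎$$
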